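# A Short Proof of the Linear Convergence of FedAvg in the Interpolation Regime

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maralappanavar et al. (2022) analyze FedAvg for smooth non-convex losses that interpolate the data and satisfy the Polyak-Łojasiewicz (PL) inequality. With $T$ local steps, they obtain accuracy $\epsilon$ in $\mathcal O(T^{3/2}\log(1/\epsilon))$ rounds in the *Server* setting and $\mathcal O(T^{2}\log(1/\epsilon))$ rounds in the *Decentralized* setting. This note derives both results from one induction on two scalar inequalities. The proof unrolls no recursion, constructs no Lyapunov function, and needs no PL inequality for the individual clients. It gives $\mathcal O(\log(1/\epsilon))$ rounds, uniformly in $T$, in both settings.

## 1 INTRODUCTION

FedAvg is easy to analyze when the gradients are bounded, because each local step moves the clients apart by a bounded amount. Interpolation supplies such a bound one round at a time. While the expected loss is at most $A$ and the clients are close together, the gradients have root-mean-square size $\mathcal O(\sqrt A)$. For a small step size this keeps the clients close, which in turn drives the loss toward $3A/4$. The next round then starts with a smaller $A$. Sections 3–5 make this argument precise and use no outside result.

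We call Maralappanavar et al. (2022) "the source". Its hypotheses and bounds are taken from its appendix, which is the part available to us. Section 6, which the proof does not need, compares the statements. We recover the server theorem on its whole step-size range. The decentralized bound is recovered in a sharper form, with a spectral-gap factor in the step size. A counterexample shows that the conditions listed in that appendix are insufficient without a further restriction.

### 1.1 NOTATION

The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. A function is $K$-smooth if its gradient is $K$-Lipschitz. The averaging matrix is $Q:=\frac1N\mathbf 1\mathbf 1^\top$. For a random matrix $X$ with $N$ rows, put
$$\|X\|_{\rm rms}:=\left(\tfrac1N\,\mathbb E\|X\|_F^2\right)^{1/2}.$$
This is an $L^2$ norm, so it obeys the triangle inequality.

### 1.2 RELATED WORK

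In the server setting, Stich (2018) and Yu et al. (2019) follow the average of the local models and control the drift by assuming bounded gradients. We use the same average and the standard descent estimate for it. Huang et al. (2024) and Wang et al. (2026) bound the gradients by function values instead, and the second inequality of our Lemma 1 is Lemma 5 of the latter. They treat more general problems and estimate the accumulated local losses and drift separately. Adding PL and interpolation to Lemma 8 of Wang et al. already gives a server contraction.

In the decentralized setting, Koloskova et al. (2020) obtain a linear rate for strongly convex interpolating losses and a stationarity bound for non-convex ones. Their proof unrolls the squared consensus error over past steps and absorbs it through a weighted summation lemma. The scaling of our step size with $T$ and the spectral gap is familiar from that work.

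Under PL and interpolation, Bassily et al. (2018) treat centralized SGD. Taheri & Thrampoulidis (2023, Lemma 5) treat decentralized gradient descent without local steps. Wu et al. (2024) allow local steps, with exact gradients and small second-order heterogeneity. The source covers stochastic gradients and local steps together. Its proof uses PL for each client, a bound on past losses by future ones, and a drift recursion over all earlier rounds, followed by an induction. A later journal paper (Maralappanavar et al., 2025), whose proof we have not examined, also announces the $T^2$ rate.

Two further ideas are borrowed. Joint induction on the loss and the displacement of the iterates is standard for wide networks (Du et al., 2018). Tracking root-mean-square errors in decentralized methods appears in Larsson & Michelusi (2025). Our contribution is the invariant in Lemma 3. It lets the elementary bounded-gradient argument replace the drift recursion and its summation in both settings.

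## 2 PROBLEM SETUP AND MAIN RESULTS

There are $N$ clients. Client $k$ has sample losses $\Phi_{k,j}:\mathbb R^d\to\mathbb R$ and local loss $\Phi_k:=\mathbb E_j\Phi_{k,j}$. The objective is $\Phi:=\frac1N\sum_k\Phi_k$. We exclude the trivial case $\Phi\equiv0$.

**Assumption 1 (Smoothness).** The functions $\Phi$, $\Phi_k$ and $\Phi_{k,j}$ are smooth with constants $L$, $L_{max}$ and $l_{max}$, respectively. Averaging preserves smoothness, so we may take $L_{max}\le l_{max}$.

**Assumption 2 (Interpolation).** The sample losses are nonnegative and have a common zero.

**Assumption 3 (PL).** For some $\mu>0$, we have $\|\nabla\Phi(\mathbf w)\|^2\ge\mu\Phi(\mathbf w)$ for all $\mathbf w$.

**Assumption 4 (Sampling).** Each minibatch consists of $b$ independent samples, drawn independently of the other clients and of the past. Also $\mathbb E_j\nabla\Phi_{k,j}=\nabla\Phi_k$.

**Algorithm.** All clients start at a fixed point $\mathbf w^0$. The rows of $W^{r,t}$ are the local models after $t$ steps of round $r$, and the rows of $G^{r,t}$ are their minibatch gradients. FedAvg performs
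$$W^{r,t+1}=W^{r,t}-\eta\, G^{r,t}\quad(0\le t<T),\qquad W^{r+1,0}=PW^{r,T}.$$
Here $P$ is doubly stochastic and $\lambda_2:=\|P-Q\|_{op}<1$. The server setting is $P=Q$. Let $\underline{\mathbf w}^{r,t}$ be the average row of $W^{r,t}$, and let $\underline{\mathbf w}^{r}:=\underline{\mathbf w}^{r,0}$.

Define
$$\ell:=\frac{l_{max}}b+\frac{b-1}{b}L_{max},\qquad q:=\frac34+\frac14\Big(1-\frac{\eta\mu}2\Big)^T.$$
Both theorems use the following conditions on $\eta>0$, with different values of $\tau$:
$$\eta\le\frac1L,\qquad \eta\le\frac{\mu bN}{8Ll_{max}},\qquad 36\,\eta^2\tau^2L_{max}^2\,\ell\le\mu. \tag{1}$$

**Theorem 1 (Server).** *Let Assumptions 1–4 hold, let $P=Q$, and let $\eta$ satisfy equation 1 with $\tau=T-1$. Then, for all $r\ge0$,*
$$\mathbb E\,\Phi(\underline{\mathbf w}^{r+1})\le q\,\mathbb E\,\Phi(\underline{\mathbf w}^{r})\le\Big(1-\frac{\eta\mu}8\Big)\mathbb E\,\Phi(\underline{\mathbf w}^{r}).$$

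**Theorem 2 (Decentralized).** *Let Assumptions 1–4 hold. Fix $\lambda\in(\lambda_2^2,1)$ and put $\theta:=\lambda_2/\sqrt\lambda$. Let $\eta$ satisfy equation 1 with $\tau=\frac T{1-\theta}-1$, and put $\Lambda:=\max\{q,\lambda\}$. Then, for all $r\ge0$,*
$$\mathbb E\,\Phi(\underline{\mathbf w}^{r})\le\Lambda^r\Phi(\mathbf w^0),\qquad
\|(I-Q)W^{r,0}\|_{\rm rms}^2\le\frac{9\eta^2\ell\,\theta^2T^2}{2(1-\theta)^2}\,\Lambda^r\Phi(\mathbf w^0).$$

**Corollary 3.** *In either setting, a step size independent of $\epsilon$ gives $\mathbb E\,\Phi(\underline{\mathbf w}^R)\le\epsilon$ after*
$$R=\mathcal O\left(\left[\frac{L}{\mu T}+\frac{Ll_{max}}{\mu^2bNT}+\frac{L_{max}\sqrt\ell}{\mu^{3/2}(1-\lambda_2)}\right]\log\frac{\Phi(\mathbf w^0)}\epsilon\right)$$
*rounds, for $0<\epsilon\le\Phi(\mathbf w^0)/2$. The implied constant is absolute.*

## 3 USEFUL LEMMAS

This section records the standard facts about smooth functions that we need.

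**Lemma 1.** *If $f\ge0$ is $K$-smooth, then for all $\mathbf x,\mathbf y$,*
$$\|\nabla f(\mathbf x)\|^2\le2Kf(\mathbf x),\qquad f(\mathbf y)\le2f(\mathbf x)+K\|\mathbf y-\mathbf x\|^2.$$

*Proof:* Smoothness gives
$$0\le f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac K2\|\mathbf y-\mathbf x\|^2.$$
For the first claim, take $\mathbf y=\mathbf x-\nabla f(\mathbf x)/K$. For the second, bound the inner product by $\frac1{2K}\|\nabla f(\mathbf x)\|^2+\frac K2\|\mathbf y-\mathbf x\|^2$ and use the first. $\square$

Since $\Phi$ is both $L$-smooth and $L_{max}$-smooth, Lemma 1 and PL give $\mu\le2\min\{L,L_{max}\}$. Hence $\eta\le1/L$ implies $0\le1-\eta\mu/2<1$ and $q\le1-\eta\mu/8$.

## 4 PROOF OF THEOREM 1

We study the local steps of a fixed round $r$. These do not involve $P$, so the lemmas below serve both theorems. We track the loss and the drift,
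$$a_t:=\mathbb E\,\Phi(\underline{\mathbf w}^{r,t}),\qquad d_t:=\|(I-Q)W^{r,t}\|_{\rm rms}.$$

### 4.1 USEFUL LEMMAS TO PROVE THEOREM 1

**Lemma 2 (One step).** *Put $F_t:=2a_t+L_{max}d_t^2$. Under the first two conditions of equation 1,*
$$d_{t+1}\le d_t+\eta\sqrt{2\ell F_t}, \tag{2}$$
$$a_{t+1}\le\Big(1-\frac{\eta\mu}2\Big)a_t+\frac\eta2L_{max}^2d_t^2+\frac{\eta\mu}8F_t. \tag{3}$$

*Proof:* Write $\mathbf w_k,\mathbf g_k$ for the rows of $W^{r,t},G^{r,t}$, and $\underline{\mathbf w},\underline{\mathbf g}$ for their averages. Let $\mathbb E_t$ denote expectation given $W^{r,t}$. Assumption 4 and Lemma 1 give
$$\begin{aligned}
\mathbb E_t\|\mathbf g_k\|^2&=\tfrac1b\,\mathbb E_j\|\nabla\Phi_{k,j}(\mathbf w_k)\|^2+\tfrac{b-1}b\|\nabla\Phi_k(\mathbf w_k)\|^2\le2\ell\,\Phi_k(\mathbf w_k),\\
\mathbb E_t\|\mathbf g_k-\nabla\Phi_k(\mathbf w_k)\|^2&\le\tfrac1b\,\mathbb E_j\|\nabla\Phi_{k,j}(\mathbf w_k)\|^2\le\tfrac{2l_{max}}b\,\Phi_k(\mathbf w_k).
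\end{aligned}$$
Lemma 1 with $\mathbf x=\underline{\mathbf w}$ and $\mathbf y=\mathbf w_k$ also gives $\frac1N\sum_k\mathbb E\,\Phi_k(\mathbf w_k)\le F_t$. Thus $\|G^{r,t}\|_{\rm rms}^2\le2\ell F_t$. As $I-Q$ is an orthogonal projection, equation 2 follows from the triangle inequality.

For the loss, let $\mathbf u:=\nabla\Phi(\underline{\mathbf w})$ and $\mathbf v:=\mathbb E_t\,\underline{\mathbf g}=\frac1N\sum_k\nabla\Phi_k(\mathbf w_k)$. Then
$$\begin{aligned}
\mathbb E_t\Phi(\underline{\mathbf w}-\eta\underline{\mathbf g})
&\overset{(a)}\le\Phi(\underline{\mathbf w})-\eta\langle\mathbf u,\mathbf v\rangle+\frac\eta2\|\mathbf v\|^2+\frac{\eta^2L}2\mathbb E_t\|\underline{\mathbf g}-\mathbf v\|^2\\
&=\Phi(\underline{\mathbf w})-\frac\eta2\|\mathbf u\|^2+\frac\eta2\|\mathbf u-\mathbf v\|^2+\frac{\eta^2L}2\mathbb E_t\|\underline{\mathbf g}-\mathbf v\|^2\\
&\overset{(b)}\le\Big(1-\frac{\eta\mu}2\Big)\Phi(\underline{\mathbf w})+\frac{\eta L_{max}^2}{2N}\sum_k\|\mathbf w_k-\underline{\mathbf w}\|^2+\frac{\eta^2Ll_{max}}{bN^2}\sum_k\Phi_k(\mathbf w_k).
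\end{aligned}$$
Step (a) uses smoothness and $\eta L\le1$. Step (b) uses PL, smoothness of the $\Phi_k$ with Jensen's inequality, and independence of the clients. Taking expectations and using $\eta Ll_{max}/(bN)\le\mu/8$ proves equation 3. $\square$

The next lemma says that, during a round, the drift grows at most linearly while the bound on the loss moves toward three quarters of its starting value.

**Lemma 3 (One round).** *Let $m,A\ge0$, let $\eta$ satisfy equation 1 with $\tau=m+T-1$, and put $h:=3\eta\sqrt{\ell A/2}$. If $a_0\le A$ and $d_0\le mh$, then for $0\le t\le T$,*
$$a_t\le\Big[\frac34+\frac14\Big(1-\frac{\eta\mu}2\Big)^t\Big]A,\qquad d_t\le(m+t)h. \tag{4}$$

*Proof:* The case $t=0$ is the hypothesis. Suppose equation 4 holds for some $t\le T-1$. Then $a_t\le A$ and
$$L_{max}^2d_t^2\le L_{max}^2\tau^2h^2=\tfrac92\,\eta^2\tau^2L_{max}^2\ell A\le\mu A/8.$$
Since $\mu\le2L_{max}$, it follows that $F_t\le 2A+A/4=9A/4$. Equation 2 now gives $d_{t+1}\le d_t+h$, and equation 3 gives
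$$a_{t+1}\le\Big(1-\frac{\eta\mu}2\Big)a_t+\Big(\frac1{16}+\frac9{32}\Big)\eta\mu A\le\Big(1-\frac{\eta\mu}2\Big)a_t+\frac{\eta\mu}2\cdot\frac{3A}4.$$
These two bounds yield equation 4 at $t+1$. $\square$

### 4.2 COMPLETING THE PROOF OF THEOREM 1

With a server, every round starts with $d_0=0$. Lemma 3 with $m=0$ and $A=a_0$ gives $a_T\le qa_0$, and $\underline{\mathbf w}^{r+1}=\underline{\mathbf w}^{r,T}$. $\square$

## 5 PROOF OF THEOREM 2

It remains to check that communication removes the drift gained during a round. Since $QP=PQ=Q$, multiplication by $P$ preserves the average model, and $(I-Q)P=(P-Q)(I-Q)$. It therefore multiplies the drift by at most $\lambda_2$.

Put $m:=\theta T/(1-\theta)$, so that $\theta(m+T)=m$ and $m+T-1=\tau$. Put $A_r:=\Lambda^r\Phi(\mathbf w^0)$ and $h_r:=3\eta\sqrt{\ell A_r/2}$. The theorem says exactly that round $r$ starts with loss at most $A_r$ and drift at most $mh_r$.

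This holds for $r=0$. If it holds for $r$, then by Lemma 3 round $r+1$ starts with loss at most $qA_r\le A_{r+1}$ and drift at most
$$\lambda_2(m+T)h_r=\sqrt\lambda\,mh_r\le mh_{r+1}.\qquad\square$$

### 5.1 PROOF OF COROLLARY 3

Take $\lambda=(1+\lambda_2)/2$. Then $\theta\le\sqrt{\lambda_2}\le(1+\lambda_2)/2$, so $\tau\le2T/(1-\lambda_2)$. Hence equation 1 holds for
$$\eta=\min\left\{\frac1L,\ \frac{\mu bN}{8Ll_{max}},\ \frac{(1-\lambda_2)\sqrt\mu}{12\,TL_{max}\sqrt\ell}\right\}.$$
The inequality $(1-x)^T\le1/(1+Tx)$ on $[0,1]$ gives
$$\frac1{1-\Lambda}\le\max\left\{4+\frac8{\eta\mu T},\ \frac2{1-\lambda_2}\right\}.$$
By Theorem 2, any $R\ge(1-\Lambda)^{-1}\log(\Phi(\mathbf w^0)/\epsilon)$ suffices. Substitute $\eta$. Because $\mu\le2L_{max}\le2\ell$, the terms $4$ and $2/(1-\lambda_2)$ are absorbed by the last term in the stated bound. $\square$

## 6 COMPARISON WITH THE ORIGINAL STATEMENTS

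The source uses Assumptions 1–4 and also requires each $\Phi_k$ to satisfy PL with a constant $\mu_{min}$. Corollary 3 therefore implies both of its round complexities. This section compares the bounds at a given step size.

Equations 13 and 53 of the source use $L$ as a Lipschitz constant for the local gradients. For the comparison we accordingly take $L_{max}\le L$. Proposition 4(i) shows that its server theorem fails without this convention.

### 6.1 STEP SIZES

**Server setting.** The source obtains the factor $1-\eta\mu/8$ under conditions that include
$$\eta\le\frac{\mu}{8L\left(\frac{l_{max}}{bN}+\frac{L_{max}}N+L_{max}\right)},\qquad \eta^2\le\frac\mu{16L^2T^3\ell}. \tag{5}$$
The first implies $\eta L\le1/4$ and the second condition of equation 1. The second implies the third condition, because $16T^3\ge64(T-1)^2$. Thus Theorem 1 covers every step size the source allows.

**Decentralized setting.** Fix $\psi>0$ with $\lambda_\psi:=(1+1/\psi)\lambda_2^2<1$, and put $\Lambda_0:=\max\{1-\eta\mu/8,\lambda_\psi\}$. The source's bound, its equation 73, is
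$$\mathbb E\,\Phi(\underline{\mathbf w}^R)\le\Lambda_0^{R-1}\left(\Lambda_0+4\eta^4LL_m\beta T^3\lambda_\psi^2R^2\right)\Phi(\mathbf w^0), \tag{6}$$
where $L_m=\max\{L_{max}^2,2L_{max}N\}$ and $\beta=4l_{max}\psi^2N/((1+\psi)\mu_{min})$. Theorem 2 with $\lambda=\Lambda_0$ gives this bound without the $R^2$ term.

The source imposes the first condition of equation 5 here too, and the proof of its Lemma 7 requires $\eta\le\mu_{min}/(16l_{max}L_{max}T^2)$. Multiplying these and using $\mu_{min}\le2L$ and $\ell\le l_{max}$ gives
$$64\,\eta^2T^2L_{max}^2\ell\le\mu.$$
So its step sizes satisfy equation 1 whenever $\theta\le1/4$. This includes every network with $\lambda_2\le1/5$, since $\Lambda_0\ge15/16$.

On an arbitrary network, $\theta\le\sqrt{\psi/(1+\psi)}$. Its step sizes then satisfy equation 1 after multiplication by $1-\sqrt{\psi/(1+\psi)}$. This factor does not depend on $T$, $\epsilon$ or the losses.

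### 6.2 TWO COUNTEREXAMPLES

Neither of the two qualifications above can simply be dropped.

**Proposition 4.** *(i) If $L$ is only a smoothness constant of $\Phi$, then the loss can increase in a server round under all the step-size conditions of the source's Appendix A.5.*

*(ii) Even with $L=L_{max}=l_{max}$, equation 6 can fail under all the step-size conditions of its Appendices A.6–A.7.*

*Proof:* For $0<\delta\le1/2$, let
$$f_1=\tfrac12(y-2\delta x)^2,\qquad f_2=(y+\delta x)^2,\qquad f:=\tfrac12(f_1+f_2)=\tfrac32\delta^2x^2+\tfrac34y^2.$$
Both $f_k$ are $3$-smooth, vanish at the origin, and satisfy PL with constant $2$. Their average is $\frac32$-smooth and satisfies PL with constant $6\delta^2$. Each client below has one sample, and $b=1$. Translating coordinates moves the starting point to zero, where the source initializes.

(i) For a large integer $n$, take $\delta=n^{-2}$, $N=2n^4$, $\eta=n^{-5}$ and $T=20n^3$. Two clients hold $f_1$ and $f_2$, and the others hold the zero function. Then $\Phi=f/n^4$, $L=\frac32n^{-4}$ and $\mu=6n^{-8}$. The source's conditions follow from $\eta\le cn^{-4}$ and $\eta^2T^3\le c$ for a small absolute constant $c$, so they hold for large $n$.

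Start at $(1/\delta,2\delta)$, where $\nabla f=(3\delta,3\delta)$, and put $s:=\eta T=20\delta$. With $H_k:=\nabla^2f_k$, the mean displacement of the two active clients is
$$\Delta=-\frac\eta2\sum_{k=1}^2\sum_{t<T}(I-\eta H_k)^t\nabla f_k=-s\nabla f+\frac{s^2}2(0,1)+o(\delta^2).$$
Hence $\langle\nabla f,\Delta\rangle=240\delta^3+o(\delta^3)>0$. The server moves by $\Delta/n^4$, so the convex function $\Phi$ increases.

(ii) Take $N=2$, $\Phi_k=f_k$, $T=1$, $L=L_{max}=l_{max}=3$ and $\mu=6\delta^2$. Put
$$\eta=\delta^3,\quad P=(1-\eta)I+\eta Q,\quad \psi=1/\eta,\quad R=\lfloor s/\eta\rfloor,\quad \mathbf w^0=(1/\delta,0),$$
where $s>0$ is small and fixed, and let $\delta\to0$. Then $\lambda_\psi=(1+\eta)(1-\eta)^2<1$ and $\beta=\mathcal O(1/\eta)$. The source's conditions follow from
$$\eta\le c\min\{1,\mu,\mu^{1/3}\},\qquad \eta^2\beta R\le c,\qquad \eta^4\beta(R+1)^3\le c$$
for a small absolute constant $c$. They hold once $s$ and $\delta$ are small.

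In the coordinates $(\delta x_1,\delta x_2,y_1,y_2)$, one round is a linear map $I+\eta(B+o(1))$ with $B$ fixed. Its $R$-th power tends to $e^{sB}$. In the limiting flow $\delta x_1=\delta x_2=1$, and
$$y_1'=2-y_1+\tfrac12(y_2-y_1),\qquad y_2'=-2-2y_2+\tfrac12(y_1-y_2),\qquad y_1(0)=y_2(0)=0.$$
The average is $\bar y(s)=s^2/2+\mathcal O(s^3)$, which is nonzero for small $s$. So $\Phi(\underline{\mathbf w}^R)\to\frac32+\frac34\bar y(s)^2>\frac32$, while the right side of equation 6 is at most $\frac32(1+\mathcal O(\eta))$. $\square$

Part (ii) is consistent with a slip between equations 67 and 68 of the source, where the drift coefficient $\eta L^2$ becomes $\eta^2L$. It does not contradict the source's round complexities.

## 7 CONCLUSION

Linear convergence of server and decentralized FedAvg follows from the two one-step inequalities of Lemma 2 and the induction of Lemma 3. Only the global loss needs to satisfy PL, and no uniform bound on gradients, variance or heterogeneity is assumed. The resulting number of communication rounds does not grow with the number of local steps.
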